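\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\true}{\mathbf{tt}}
\newcommand{\false}{\mathbf{ff}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LTL}{\mathit{LTL}}
\newcommand{\aft}{\mathit{af}}
\newcommand{\sff}{\mathsf{sf}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\Fin}{\mathit{Fin}}
\newcommand{\qhold}{q_{\mathsf{hold}}}
\newcommand{\qacc}{q_{\mathsf{acc}}}
\newcommand{\qrej}{q_{\mathsf{rej}}}
\newcommand{\prune}{\mathsf{prune}}
\newcommand{\run}{\mathsf{run}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{LTL to Deterministic Emerson-Lei Automata:\\ A Short Self-Contained Proof}
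\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\"uller and Sickert translate linear temporal logic (LTL) to deterministic
Emerson-Lei automata by an enhanced product of automata for subformulas, calling
an external translator outside of a few fragments. We give a short proof that
this translation is correct for all formulas, after fixing three corner cases
that its definition leaves open. The proof includes the external part, which we
reduce to one observation: if truth assignments to subformulas are read as
binary numbers, then the true labelling of a word is eventually smaller than any
other locally consistent one. A breakpoint construction then gives a
deterministic Rabin automaton of doubly exponential size. The only result used
without proof is K\"onig's lemma.
\end{abstract}

\section{Introduction}

Reactive synthesis and probabilistic model checking commonly start by turning an
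LTL formula into a deterministic $\omega$-automaton. M\"uller and Sickert
\cite{MS17} keep this automaton small by allowing any Boolean combination of
B\"uchi conditions as its acceptance condition. They translate the outermost
temporal subformulas of a formula $\varphi$ separately and run the results in an
\emph{enhanced product} $\A^\times_E(\varphi)$, which delays some components and
switches off others. Their main theorem \cite[Theorem~5]{MS17} is
\[
  L(\varphi)=L(\A^\times_E(\varphi))\qquad\text{for every LTL formula }\varphi .
\]
A complete proof has three parts: the automata for the fairness and (co)safety
fragments, the automata for all other subformulas, and the product. In
\cite{MS17} the second part is left to an external tool, and the third is stated
without proof. The second part is by far the hardest, since it is the
translation of full LTL to deterministic automata. In this paper we prove all
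three by short, direct arguments.

\paragraph{Related Work.}
There are three established ways to supply the general translation. The first
builds a non-deterministic B\"uchi automaton and determinises it, for instance
with Safra's trees \cite{Safra88}. The second decomposes the formula. The Master
Theorem of Esparza, K\v{r}et\'insk\'y and Sickert \cite{EKS18} guesses two sets
of subformulas and a stabilisation point, defines a substitution for each set,
and verifies the two guesses by mutual induction. Its successors normalise the
formula, in closed form \cite{SE20,ERS24} or by six rewrite rules applied in
three stages \cite{ERS23}, and then determinise a restricted kind of alternating
automaton. The third way, due to Ehlers and Khalimov \cite{EK26}, builds a chain
of co-B\"uchi automata level by level, from B\"uchi automata for the language
and its complement and a machine that tracks residual languages. It is the
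closest to ours in its use of co-B\"uchi chains and breakpoints. These works
also deliver things that we do not, such as normal forms for full LTL and
canonical automata.

Our ingredients are older. The labellings below are the runs of the classical
tableau \cite{VW94}, which is backward deterministic in the sense of
\cite{CM03}. Preugschat and Wilke \cite[Section~2.4.4]{PW17} prove uniqueness of
accepting runs by propagating a lowest disagreement forwards, and the proof of
Lemma~\ref{lem:least} uses the same step. The breakpoint construction is due to
Miyano and Hayashi \cite{MH84}, and applying it once per threshold is how
limit-inferior weighted automata are determinised \cite{CDH10}. Runs are also
compared lexicographically in B\"uchi complementation \cite{FKVW11}, but there
along time rather than along subformulas. For the fragments, the automata are
those of \cite{MS17,EKS16}, the argument for (co)safety is the standard one, and
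the rule in Theorem~\ref{thm:nf} is a variant of rules in \cite{ERS23}, whose
idea is already present in \cite{KE12}.

\paragraph{Contribution.}
The main simplification is Lemma~\ref{lem:least}, which we have not found in the
literature. It orders the states of the tableau so that the correct run is the
unique run of least limit superior. To decide $\varphi$ it then suffices to
compare the least limit superior of the runs that claim $\varphi$ with that of
the runs that deny it. This replaces the trees, the guessed sets of subformulas,
the normalisation and the residual languages of the routes above
(Section~\ref{sec:general}).

For the remaining parts, one equivalence replaces the fourteen rewrite rules for
the fairness normal form in \cite{MS17}, and the enhanced product is verified by
comparing three Boolean assignments. The resulting Theorem~\ref{thm:main} holds
for every formula and every correct external translator, under the three
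conventions listed in Section~\ref{sec:product}. Our aim is a simple proof, and
we make no claim about practical performance.

\section{Preliminaries}

\subsection{Linear Temporal Logic}

Formulas over a finite set $Ap$ are in negation normal form:
\[
\varphi ::= \true \mid \false \mid a \mid \neg a \mid \varphi\wedge\varphi \mid
\varphi\vee\varphi \mid \X\varphi \mid \varphi\U\varphi \mid \varphi\R\varphi
\qquad (a\in Ap).
\]
They are interpreted on words $w=w[0]w[1]\cdots$ over $2^{Ap}$, with suffixes
$w_i=w[i]w[i+1]\cdots$. We have $w\models a$ iff $a\in w[0]$, and
$w\models\X\psi$ iff $w_1\models\psi$. Further, $w\models\psi\U\chi$ iff there
is a $k$ with $w_k\models\chi$ and $w_j\models\psi$ for all $j<k$. The formula
$\psi\R\chi$ means $\neg(\neg\psi\,\U\,\neg\chi)$, and we put
$\F\psi=\true\U\psi$ and $\G\psi=\false\R\psi$. The set of models of $\varphi$
is $L(\varphi)$. ``Almost all'' means all but finitely many.

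The \emph{components} of $\varphi$, forming the set $\sff(\varphi)$, are its
literals and its $\X$-, $\U$- and $\R$-subformulas that occur outside the scope
of every temporal operator. With the components as independent variables,
$\varphi$ is a monotone Boolean function. We write $\varphi(v)$ for its value
under $v\colon\sff(\varphi)\to\{0,1\}$, and $\equiv_P$ for equality of such
functions.

\subsection{Fragments of LTL}

Let $\LTL(\mathcal X)$ be the set of formulas whose temporal operators lie in
$\mathcal X$, and let $\LTL_{\F\G,\G\F}(\mathcal X)$ consist of all $\F\G\psi$
and $\G\F\psi$ with $\psi\in\LTL(\mathcal X)$. The \emph{safety},
\emph{cosafety} and \emph{fairness} fragments are $\LTL(\R,\X)$, $\LTL(\U,\X)$
and $\LTL_{\F\G,\G\F}(\F,\G,\X)$, respectively. A fairness formula has the same
truth value on all suffixes of a word. It contains both $\U$ and $\R$, so it
never occurs inside a safety or cosafety formula.

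\begin{theorem}[Fairness Normal Form]\label{thm:nf}
Every fairness formula is equivalent to a positive Boolean combination of
formulas in $\LTL_{\F\G,\G\F}(\X)$.
\end{theorem}

\begin{proof}
Consider $Z\varphi$ with $Z\in\{\F\G,\G\F\}$, and let $\theta$ be an innermost
subformula of $\varphi$ of the form $\F\psi$ or $\G\psi$. Put
$\theta^*=\G\F\psi$ in the first case and $\theta^*=\F\G\psi$ in the second. On
almost all suffixes of a word $w$, the truth value of $\theta$ is that of
$\theta^*$ on $w$. As $\varphi$ is monotone in $\theta$,
\[
  Z\varphi\;\equiv\;\bigl(\theta^*\wedge Z(\varphi[\theta/\true])\bigr)
  \vee Z(\varphi[\theta/\false]).
\]
Induction on the number of occurrences of $\F$ and $\G$ in $\varphi$ concludes
the proof.
\end{proof}

\subsection{Deterministic Emerson-Lei Automata}

\begin{definition}[TELA]
A deterministic transition-based Emerson-Lei automaton (TELA) consists of a
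finite set $Q$ of states, an initial state, a function
$\delta\colon Q\times2^{Ap}\to Q$, and a Boolean combination $\alpha$ of
conditions $\Inf(S)$ and $\Fin(S)$, where the $S$ are sets of transitions.
\end{definition}

A run satisfies $\Inf(S)$ if it takes transitions of $S$ infinitely often, and
$\Fin(S)$ otherwise. The language $L(\A)$ consists of the words whose run
satisfies $\alpha$.

\section{Construction}

We first build automata for the two kinds of fragments, then for arbitrary
formulas, and finally combine them.

\subsection{Fairness-LTL}\label{sec:fair}

For $\varphi\in\LTL(\X)$, let $H_j$ be the set of propositions that occur below
exactly $j$ operators $\X$. Whether $w\models\varphi$ depends only on the sets
$w[j]\cap H_j$, because $\X$ commutes with the Boolean connectives. Fix a number
$d$, at most the $\X$-depth of $\varphi$, with $H_j=\emptyset$ for all $j>d$,
and put $M_j=H_0\cup\dots\cup H_j$.

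\begin{definition}[Buffer Automata \cite{MS17}]
The states are the words $u$ of length $d$ with $u[j]\subseteq M_j$, and
$\emptyset^d$ is initial. The letter $\nu$ leads from $u$ to the state $u'$ with
$u'[j]=(u\nu)[j+1]\cap M_j$ for $j<d$. This transition is \emph{good} if
$u\nu\emptyset^\omega\models\varphi$, and \emph{bad} otherwise. The automaton
$\A(\G\F\varphi)$ has the condition $\Inf(\mathrm{good})$, and
$\A(\F\G\varphi)$ has the condition $\Fin(\mathrm{bad})$.
\end{definition}

\begin{theorem}\label{thm:fair}
For $\varphi\in\LTL(\X)$, these automata recognise $L(\G\F\varphi)$ and
$L(\F\G\varphi)$, respectively.
\end{theorem}

\begin{proof}
Just before $w[i+d]$ is read, cell $j$ holds $w[i+j]$ intersected with
$M_{d-1}\supseteq\dots\supseteq M_j$. All these sets contain $H_j$, so the
transition reading $w[i+d]$ is good iff $w_i\models\varphi$.
\end{proof}

\subsection{Safety- and Cosafety-LTL}\label{sec:safe}

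The derivative $\aft(\varphi,\nu)$ of \cite{EKS16} fixes the constants, commutes
with $\wedge$ and $\vee$, replaces a literal by its truth value in $\nu$, and
satisfies $\aft(\X\psi,\nu)=\psi$ and
\begin{align*}
\aft(\psi\U\chi,\nu)&=\aft(\chi,\nu)\vee(\aft(\psi,\nu)\wedge\psi\U\chi),\\
\aft(\psi\R\chi,\nu)&=\aft(\chi,\nu)\wedge(\aft(\psi,\nu)\vee\psi\R\chi).
\end{align*}
It is a substitution for components, and therefore respects $\equiv_P$.

\begin{definition}[Derivative Automata \cite{EKS16}]
For a safety or cosafety formula $\varphi$, the states of $\A(\varphi)$ are the
positive Boolean combinations of subformulas of $\varphi$ and constants, modulo
$\equiv_P$. The initial state is $\varphi$ and the transition function is
$\aft$. The condition is $\Inf(\text{loops at }\true)$ if $\varphi$ is cosafety,
and $\Fin(\text{loops at }\false)$ otherwise.
\end{definition}

\begin{theorem}\label{thm:safe}
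A word satisfies a cosafety formula $\varphi$ iff its run in $\A(\varphi)$
reaches $\true$. It violates a safety formula $\varphi$ iff its run reaches
$\false$. In both cases $L(\A(\varphi))=L(\varphi)$.
\end{theorem}

\begin{proof}
By duality we only treat cosafety. Let $\varphi^{ij}$ be the derivative of
$\varphi$ by $w[i]\cdots w[j-1]$. By the expansion laws of LTL,
$w_i\models\varphi$ iff $w_j\models\varphi^{ij}$, which gives ``if''.
Conversely, we show by induction on $\varphi$ that $w_i\models\varphi$ implies
$\varphi^{ij}\equiv_P\true$ for almost all $j$. Only $\varphi=\psi\U\chi$ is not
immediate. Choose $k\ge i$ with $w_k\models\chi$ and $w_l\models\psi$ for
$i\le l<k$. For $j>k$, unfolding $\aft$ shows that
$\chi^{kj}\wedge\bigwedge_{i\le l<k}\psi^{lj}$ propositionally implies
$\varphi^{ij}$, and the induction hypothesis applies to each conjunct.
\end{proof}

\subsection{General LTL}\label{sec:general}

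This section is independent of the previous two. Let $\varphi$ be any formula.
For this section only, we allow negation everywhere and replace each
$\psi\R\chi$ by $\neg(\neg\psi\,\U\,\neg\chi)$. List the subformulas as
$\theta_1,\dots,\theta_n$, each after its proper subformulas. Let $V$ be the set
of all maps $x\colon\{\theta_1,\dots,\theta_n\}\to\{0,1\}$. We identify $x$ with
the binary number $x(\theta_1)\cdots x(\theta_n)$, so \emph{inner subformulas
are the more significant digits}.

A letter $\nu$ and the truth values $y\in V$ at the next position determine the
truth values $x=f_\nu(y)$ at the current one. Constants and Boolean connectives
are evaluated within $x$, and
\[
x(a)=1\text{ iff }a\in\nu,\qquad x(\X\psi)=y(\psi),\qquad
x(\psi\U\chi)=x(\chi)\vee\bigl(x(\psi)\wedge y(\psi\U\chi)\bigr).
\]

\begin{definition}[Labelling]
A \emph{labelling} of $w$ is a sequence $x_0x_1\cdots$ over $V$ with
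$x_i=f_{w[i]}(x_{i+1})$ for all $i$. The \emph{true labelling} $t$ is given by
$t_i(\theta)=1$ iff $w_i\models\theta$.
\end{definition}

The semantics of LTL shows that $t$ is indeed a labelling. For an example, take
$\varphi=\neg\F\neg\F a$ and $w=\emptyset^\omega$. There are three labellings,
all constant. Their digits for $\F a$ and $\F\neg\F a$ are $01$, $10$ and $11$.
The true one is $01$. It is not below $10$ digit by digit, but it is the
smallest as a number.

\begin{lemma}\label{lem:least}
If $x\neq t$ is a labelling of $w$, then $x_i>t_i$ for almost all $i$.
\end{lemma}

\begin{proof}
Let $\theta$ be the first formula of the list on which $x$ and $t$ differ at
some position. Then $\theta=\psi\U\chi$, since the values of every other kind of
formula are determined by $w$ and the values of earlier formulas. The two
labellings agree everywhere on $\psi$ and $\chi$. So if they differ on $\theta$
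at position $i$, the rule for $\U$ shows that $\chi$ is false at $i$ and that
they differ on $\theta$ at $i+1$. Hence from some position on they always differ
on $\theta$, and $\chi$ is always false. At these positions $t_i(\theta)=0$ and
thus $x_i(\theta)=1$, while all more significant digits agree.
\end{proof}

To compare labellings we use thresholds. For $b\in\{0,1\}$ and $c\in V$, let
\[
L_{b,c}=\{w\mid w\text{ has a labelling }x\text{ with }x_0(\varphi)=b
\text{ and }x_i\le c\text{ for almost all }i\}.
\]

\begin{definition}[Breakpoint Automata]
The states of $\B_{b,c}$ are the pairs $(P,K)$ with $K\subseteq P\subseteq V$.
The initial state is $(\{x\mid x(\varphi)=b\},\emptyset)$. The letter $\nu$
leads from $(P,K)$ to
\[
\bigl(f_\nu^{-1}(P),\ \{y\le c\mid f_\nu(y)\in K'\}\bigr),
\qquad\text{where }K'=K\text{ if }K\ne\emptyset,\text{ and }K'=P\text{ otherwise.}
\]
The condition is $\Fin(E_{b,c})$, where $E_{b,c}$ is the set of transitions
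whose source has $K=\emptyset$.
\end{definition}

\begin{lemma}\label{lem:break}
$L(\B_{b,c})=L_{b,c}$.
\end{lemma}

\begin{proof}
Let $(P_i,K_i)$ be the state after $i$ letters of $w$. Then $y\in P_i$ iff
$f_{w[0]}(\cdots f_{w[i-1]}(y)\cdots)$ assigns $b$ to $\varphi$.

Let $x$ witness $w\in L_{b,c}$, with $x_i\le c$ for $i\ge k$. Then $x_i\in P_i$
for all $i$. If $K_j=\emptyset$ for some $j\ge k$, induction gives $x_i\in K_i$
for all $i>j$. So the run is accepting.

Conversely, let $K_i\neq\emptyset$ for all $i\ge k$. For these $i$, the map
$f_{w[i]}$ sends $K_{i+1}$ into $K_i$. The sets are finite, so K\"onig's lemma
gives $x_i\in K_i$ with $x_i=f_{w[i]}(x_{i+1})$ for all $i\ge k$. Extend this
sequence backwards to a labelling. It satisfies $x_i\le c$ for $i\ge k$, and
$x_0(\varphi)=b$ because $x_k\in P_k$.
\end{proof}

\begin{theorem}\label{thm:general}
For every LTL formula $\varphi$ we have
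$L(\varphi)=\bigcup_{c\in V}(L_{1,c}\setminus L_{0,c})$. Hence $L(\varphi)$ is
recognised by the synchronous product of all $\B_{b,c}$ with the Rabin condition
\[
\bigvee_{c\in V}\bigl(\Fin(E_{1,c})\wedge\Inf(E_{0,c})\bigr).
\]
\end{theorem}

\begin{proof}
Fix $w$ and let $m=\limsup_i t_i$. By Lemma~\ref{lem:least}, every other
labelling has limit superior at least $m+1$. If $w\models\varphi$, then $t$
witnesses $w\in L_{1,m}$, and no labelling witnesses $w\in L_{0,m}$. If
$w\not\models\varphi$ and $w\in L_{1,c}$, then the witness is not $t$, so $c>m$,
and $t$ witnesses $w\in L_{0,c}$. The second claim follows from
Lemma~\ref{lem:break}.
\end{proof}

\subsection{Product Construction}\label{sec:product}

We choose an automaton $\A(\psi)$ for each component $\psi\in\sff(\varphi)$.
Components in $\LTL_{\F\G,\G\F}(\X)$, called \emph{buffered}, receive their
buffer automata. By Theorem~\ref{thm:nf}, one may first rewrite $\varphi$ so
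that all fairness components are buffered. Safety and cosafety components
receive their derivative automata. Every other component receives an arbitrary
TELA for $L(\psi)$, and Theorem~\ref{thm:general} provides one.

\paragraph{Standard Construction.}
A product state $s$ assigns a state $s[\psi]$ of $\A(\psi)$ to each component.
We write $s\cdot\nu$ for its componentwise successor. The acceptance condition
is $\varphi$ with each component $\psi$ replaced by the condition of $\A(\psi)$.
Here the $\nu$-transition from $s$ belongs to an acceptance set of $\A(\psi)$
iff the $\nu$-transition from $s[\psi]$ does. Thus a run is accepting iff
$\varphi(v)=1$, where the \emph{verdict} $v(\psi)$ is $1$ iff the run satisfies
the condition of $\psi$. In the standard product, $v(\psi)$ is the truth value
of $\psi$ on the input, so this product recognises $L(\varphi)$.

\paragraph{Enhanced Construction.}
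We add three sinks to each $\A(\psi)$: an accepting sink $\qacc$, a rejecting
sink $\qrej$, and a sink $\qhold$ whose acceptance does not matter. States that
accept all words may be merged into $\qacc$, and states that accept none into
$\qrej$. We require this for the states $\true$ and $\false$ of the derivative
automata. The languages are unchanged. For a Boolean combination $\chi$ of
components, $\chi_s$ denotes the result of substituting $\true$ for the
components that $s$ maps to $\qacc$, and $\false$ for those it maps to $\qrej$.

Below, conjunctions and disjunctions are those of $\varphi$ outside all temporal
operators. They may have any arity, and their operands are called
\emph{members}.

\begin{definition}[Enhanced Product \cite{MS17}]\label{def:enhanced}
The operation $\prune(s)$ moves to $\qrej$ every component that is not in
$\qacc$ and on which the Boolean function $\varphi_s$ does not depend. The
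operation $\run(s)$ moves a component from $\qhold$ to its initial state if it
is a member of
\begin{itemize}
\item a conjunction whose cosafety members $\chi$ all satisfy
  $\chi_s\equiv_P\true$, or
\item a disjunction whose safety members $\chi$ all satisfy
  $\chi_s\equiv_P\false$.
\end{itemize}
Let $s_0$ map the buffered components to $\qhold$ and the others to their
initial states. The automaton $\A^\times_E(\varphi)$ has the initial state
$\run(s_0)$, the transitions $\delta(s,\nu)=\run(\prune(s\cdot\nu))$, and the
acceptance condition of the standard product.
\end{definition}

We use three conventions for cases that \cite{MS17} leaves open.
\begin{enumerate}
\item Literals outside temporal operators are components. Otherwise no automaton
  would check them.
\item The formula $\varphi$ itself counts as the only member of a conjunction.
  Otherwise the component of $\varphi=\G\F a$ would never start.
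\item The tests $s[\chi]=\qacc$ and $s[\chi]=\qrej$ of \cite{MS17} are defined
  only when the member $\chi$ is a component. Our tests on $\chi_s$ agree with
  them in that case, and also apply to members such as $\F a\vee\F b$.
\end{enumerate}

\begin{theorem}[Main Theorem]\label{thm:main}
With these conventions, for every LTL formula $\varphi$ and every choice of
component automata as above,
\[
  L(\varphi)=L(\A^\times_E(\varphi)).
\]
\end{theorem}

\begin{proof}
Fix a word $w$. Let $\tau$ assign to the components their truth values on $w$,
and let $v$ assign their verdicts. We must show $\varphi(\tau)=\varphi(v)$. For
a product state $s$, let $\tau_s$ be $\tau$ with the components in $\qrej$ set
to $0$. Each component leaves $\qhold$ at most once and enters
$\{\qacc,\qrej\}$ at most once. So the run reaches a state $r$ after which
neither happens again. We show
\[
  \varphi(\tau)=\varphi(\tau_r)=\varphi(v).
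\]
Once started, and unless pruned, $\A(\psi)$ runs on $w$ or, if $\psi$ is
buffered, on a suffix of $w$. In both cases $\psi$ has the value $\tau(\psi)$ on
that word.

\smallskip\noindent\textbf{Pruning.}
Follow $\tau_s$ through the single operations of the run, starting from
$\tau_{s_0}=\tau$. A component in $\qacc$ is true on $w$, and one that gets to
$\qrej$ without being pruned is false on $w$. Hence only a step $s'=\prune(s)$
can change $\tau_s$. Both $\tau_s$ and $\tau_{s'}$ agree with the constants
substituted in $\varphi_s$, and they differ only on variables on which
$\varphi_s$ does not depend. Thus
\[
\varphi(\tau_s)=\varphi_s(\tau_s)=\varphi_s(\tau_{s'})=\varphi(\tau_{s'}),
\]
which proves the first equality.

\smallskip\noindent\textbf{Holding.}
Call $\psi$ \emph{held} if $r[\psi]=\qhold$. If $\psi$ is not held, then
$v(\psi)=\tau_r(\psi)$: both are $0$ if $r[\psi]=\qrej$, and otherwise $\psi$ is
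started and never pruned, so both are $\tau(\psi)$.

Consider a conjunction with a held member. Since $\run$ does not start this
member, some cosafety member $\chi$ has $\chi_r\not\equiv_P\true$. By
monotonicity, $\chi_r$ is false when all its variables are $0$. By
Theorem~\ref{thm:safe}, $\tau_r$ assigns $1$ to a cosafety component exactly if
$r$ maps it to $\qacc$. Therefore $\chi(\tau_r)=0$. As $\chi$ contains no held
component, also $\chi(v)=0$. So the conjunction is false under both assignments.
Dually, $\tau_r$ assigns $0$ to a safety component exactly if $r$ maps it to
$\qrej$, and so a disjunction with a held member is true under both.

By structural induction, every conjunction and disjunction now has the same
value under $\tau_r$ and $v$: either it has a held member, or the two
assignments agree on all its members. By the second convention this includes
$\varphi$, which proves the second equality.
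\end{proof}

\section{Succinctness}

The short proof retains the known asymptotic bounds. Let $\varphi$ have size
$\ell$, so that $n=O(\ell)$ in Section~\ref{sec:general}. The automaton of
Theorem~\ref{thm:general} is a product of $2^{n+1}$ automata with $3^{2^n}$
states each. It therefore has at most $3^{2\cdot4^n}$ states and $2^n$ Rabin
pairs. A doubly exponential number of states is unavoidable in general
\cite{KR10}. Buffer automata have at most $2^{\ell^2}$ states and derivative
automata at most $2^{2^\ell}$. So if Theorem~\ref{thm:general} is used for the
remaining components, $\A^\times_E(\varphi)$ has $2^{2^{O(\ell)}}$ states as
well.

The proof of Theorem~\ref{thm:fair} also works for a longer buffer and with all
$M_j$ replaced by $Ap$. Thus $k$ formulas of $\LTL_{\F\G,\G\F}(\X)$ of
$\X$-depth at most $d$ can share one buffer, as in \cite{MS17}. Any Boolean
combination of them has a TELA with $2^{d|Ap|}$ states and $k$ acceptance sets.

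The exponential lower bound on acceptance pairs in \cite[Lemma~3]{MS17} is
independent of the main theorem, and we do not reprove it. It needs a
restriction on the state space, since appearance records turn a TELA with $k$
acceptance sets into a deterministic parity automaton with $O(k)$ priorities
\cite{RDP20}, and hence into one with $O(k)$ Rabin pairs.

\section{Conclusion}

We proved the translation of M\"uller and Sickert correct, under three explicit
conventions, without assuming any translation of LTL or any determinisation
theorem. The general case rests on the fact that the innermost error of a wrong
labelling is an until formula that is promised forever. This error raises the
number attached to almost every position, and co-B\"uchi automata for thresholds
can detect the difference. We have not implemented the construction. Whether a
good order of the subformulas and a smaller set of thresholds make it useful in
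practice remains open.

\end{document}
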